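# The Size of Universal Feature Subsets for Multivariate Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao and Tsang select features separately for each performance measure. We bound how much this can gain over one subset chosen without knowing the measure. Call a subset *universal* if, for every 1-Lipschitz function of the contingency table, its best classifier is within $\epsilon$ of the best classifier on any $B$ features. Performance is evaluated on a known finite distribution, the features may be arbitrarily dependent, and classifiers may be nonlinear and randomized.

For a fixed number $K$ of classes with a reject option, we construct distributions that require $\Omega(B\epsilon^{-(1-1/K)})$ features. We prove that this is optimal up to a factor $O(\log^3(1/\epsilon))$. The upper bound holds for every fixed number of outputs. Its exponent is always below one, whereas the standard entropy argument gives two.

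For binary data we also treat accuracy, break-even point, $F_\beta$, and precision and recall at a cutoff. When the positive rate, $\beta$ and the cutoff fraction are at least $\tau$, the worst-case size for small $\epsilon$ is $\Theta(B\min\{\sqrt{\log(1/\tau)/\epsilon},\,1/\epsilon\})$. The upper bounds are existence results.

## 1. Introduction

One collection of documents or images is often used for several tasks. A filter may be judged by its $F_\beta$-score, a search engine by its precision among the top results, and a categorizer by the costs of its mistakes and rejections. All these criteria are functions of the contingency table. Joachims [9] showed how to train a support vector machine for such a criterion. Mao and Tsang [12] added a feature budget. Their experiments show large gains when the features are selected for the criterion that is later used in evaluation.

It is natural to ask how large these gains can be. Suppose a specialist is told the measure and then picks the best $B$ features. A generalist must fix one subset beforehand, and may only refit the classifier once the measure is known. How many features does the generalist need to stay within $\epsilon$ of the specialist? The answer limits the advantage of every measure-specific selection method, including any future improvement of [12].

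We know of no earlier study of this quantity, but two established techniques bound it.

The first approximates the set of attainable contingency tables by a polytope and keeps the features behind its vertices. This idea underlies the ROC convex hull [14] and approximate convex Pareto sets [7]. With $K$ classes and $A$ outputs, polytope approximation [4] gives $O(B\epsilon^{-(K(A-1)-1)/2})$ features.

The second adds features while they carry enough conditional information about the label [10, 2]. The usual entropy argument (compare [15]) then gives $2B\epsilon^{-2}\log K$ features.

For $K\ge3$, both exponents are at least one. If also $A\ge3$, both are at least two. We show that the true exponent is always below one. Our contributions are as follows.

- For $A\ge K+1$, we construct distributions that require $\Omega_K(B\epsilon^{-(1-1/K)})$ features (Theorem 1). The specialist only has to output the sum of its $B$ features.
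- For every distribution, $O_K(AB\epsilon^{-(1-1/K)}\log^3(1/\epsilon))$ features suffice, however many features are available (Theorem 2). This determines the exponent for fixed $A\ge K+1$. For $K\ge3$ and $2\le A\le K$, we locate it between $1-2/K$ and $1-1/K$.
- For the binary measures of [12], we determine the size up to absolute constants, including the effect of class imbalance (Theorem 3).

Section 2 reviews the measures, and Section 3 defines universal subsets. Sections 4 and 5 prove the lower and upper bounds. Section 6 relates them to existing results. Section 7 treats imbalanced binary data, and Section 8 concludes. Two proofs are placed in the appendices.

Throughout, $[n]=\{1,\dots,n\}$, logarithms are natural unless marked otherwise, and $\mathcal P$ is the probability simplex in $\mathbb R^K$. The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change between occurrences.

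## 2. Multivariate Performance Measures

Let $Y\in[K]$ be a label and $X_1,\dots,X_m$ be features, with a finitely supported joint distribution. For $S\subseteq[m]$, a *classifier on $S$* is a possibly randomized map $h$ from $X_S=(X_j)_{j\in S}$ to $[A]$. Retrieval has $A=2$, ordinary classification has $A=K$, and classification with a reject option has $A=K+1$.

The contingency table of $h$ is the matrix $Q_{ya}=\Pr(Y=y,\ h=a)$. The tables of all classifiers on $S$ form a compact convex set $\mathcal Q(S)$. A *performance measure* is a function $\Psi$ of the table, with larger values preferred. Until Section 7 we assume that $\Psi$ is 1-Lipschitz in the entrywise $\ell_1$ norm.

A payoff matrix $G\in[-1,1]^{K\times A}$ with columns $G_a$ defines the linear measure $\langle G,Q\rangle$. Let $p_S\in\mathcal P$ be the posterior distribution of $Y$ given $X_S$. The best value of this measure on $S$ is $V_{\varphi_G}(S)$, where

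$$V_\varphi(S)=\mathbb E\,\varphi(p_S),\qquad \varphi_G(p)=\max_a\langle G_a,p\rangle .$$

Every $\varphi_G$ belongs to the class $\Phi$ of convex, positively homogeneous functions on $\mathbb R^K$ that are 1-Lipschitz in $\ell_1$. For $\varphi\in\Phi$ we have $|V_\varphi|\le1$, and Jensen's inequality shows that $V_\varphi(S)$ is nondecreasing in $S$.

## 3. Universal Feature Subsets

We call $S$ *$(B,\epsilon)$-universal* if, for every measure $\Psi$ and every $T\subseteq[m]$ with $|T|\le B$,

$$\max_{Q\in\mathcal Q(S)}\Psi(Q)\ \ge\ \max_{Q\in\mathcal Q(T)}\Psi(Q)-\epsilon .$$

Let $U_{K,A}(B,\epsilon)$ be the least $u$ such that every distribution, with any $m$, has such a subset of size at most $u$.

**Lemma 1.** *A subset $S$ is $(B,\epsilon)$-universal if and only if $V_{\varphi_G}(S)\ge V_{\varphi_G}(T)-\epsilon$ for all payoff matrices $G$ and all $|T|\le B$.*

*Proof.* Necessity is the case of linear measures. Conversely, by duality, the $\ell_1$ distance from $Q$ to $\mathcal Q(S)$ equals $\max_G(\langle G,Q\rangle-V_{\varphi_G}(S))$. For $Q\in\mathcal Q(T)$ this is at most $\epsilon$, and $\Psi$ is 1-Lipschitz. ∎

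In particular, $U_{K,A}$ is nondecreasing in $K$ and $A$, since we may add an empty class or repeat a column of $G$.

The next lemma transfers examples from budget one to budget $B$. It is the familiar additive secret-sharing scheme.

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be features with values in $\{0,\dots,A\}$, and let $\delta>0$. Each $Z_i$ can be replaced by a block of $B$ integer features with sum $Z_i$, so that the following holds. For every set $S$ of new features, each table in $\mathcal Q(S)$ is within $\delta$ of a table attainable from those $Z_i$ whose blocks lie entirely in $S$.*

*Proof.* Draw the first $B-1$ members of each block independently and uniformly from $[\ell]$, and let the last member complete the sum. Given $(Y,Z_1,\dots,Z_N)$, the law of a proper subset of block $i$ is within total variation $A/\ell$ of its law when $Z_i=0$. A classifier can therefore simulate all incomplete blocks, changing its table by at most $2NA/\ell$. Take $\ell$ large. ∎

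## 4. Lower Bounds

We arrange many pairs of nearby posteriors so that each measure needs to distinguish exactly one pair.

**Lemma 3.** *Let $p_i^0,p_i^1\in\mathcal P$ and let $G^i$ be payoff matrices, for $i\in[N]$. Write $\varphi_i=\varphi_{G^i}$. Suppose that*

1. *for $j\ne i$, some output is optimal for $G^i$ at both $p_j^0$ and $p_j^1$;*
2. *$\frac12\varphi_i(p_i^0)+\frac12\varphi_i(p_i^1)-\varphi_i\big(\frac12p_i^0+\frac12p_i^1\big)\ge g$ for every $i$.*

*Then $U_{K,A}(B,\epsilon)\ge BN$ whenever $\epsilon<g/N$.*

*Proof.* Draw $(I,J)$ uniformly from $[N]\times\{0,1\}$, and draw $Y$ from $p_I^J$. Let $Z_i$ be an optimal output for $G^i$ at $p_I^J$, chosen so that it does not depend on $J$ when $I\neq i$. Outputting $Z_i$ earns $\mathbb E\varphi_i(p_I^J)$.

All the other features are functions of $(I,\ J\cdot\mathbf 1\{I\ne i\})$. By condition 2, a classifier based on this pair earns at least $g/N$ less. Now apply Lemma 2 with $\delta<g/N-\epsilon$. Any subset of fewer than $BN$ features leaves some block incomplete, so it is not universal. ∎

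**Theorem 1.** *Fix $K\ge2$. The following hold for all $B\ge1$ and all sufficiently small $\epsilon$.*

*(a) If $A\ge K+1$, then $U_{K,A}(B,\epsilon)\ge cB\epsilon^{-(1-1/K)}$.*

*(b) If $K\ge3$ and $A\ge2$, then $U_{K,A}(B,\epsilon)\ge cB\epsilon^{-(1-2/K)}$.*

*(c) $U_{3,2}(B,\epsilon)\ge B\epsilon^{-3/5+o(1)}$ as $\epsilon\to0$.*

*Proof.* (a) Put $u_a=(K+1-2a)/(8K)$ for $a\in[K]$. These numbers decrease strictly and sum to zero. They satisfy $|u_a|<1/8$ and $u_1\ge1/16$. For each vector $z$ of $K$ positive integers with sum $n$, define

$$p_z^0=\frac{z+u}{n},\qquad p_z^1=\frac{z+3u}{n}.$$

These points lie in $\mathcal P$, and there are $N=\binom{n-1}{K-1}$ pairs. Let $G^z$ pay $\mathbf 1\{y=a\}-z_a/n$ for output $a\in[K]$, and pay $2u_1/n$ for rejection. On $\mathcal P$ we then have

$$\varphi_z(p)=\max\Big\{\max_{a\in[K]}\big(p_a-z_a/n\big),\ 2u_1/n\Big\}.$$

Consider $z'\ne z$ and $s\in\{1,3\}$. At the point $(z'+su)/n$, output $a$ earns $(z'_a-z_a+su_a)/n$. Since $s|u_a-u_b|<1$, the best class is the smallest $a$ maximizing the integer $z'_a-z_a$, for either value of $s$. That integer is at least one. The class therefore earns more than $5/(8n)$, which beats rejection. This is condition 1.

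At $p_z^0$, at the midpoint, and at $p_z^1$, the values of $\varphi_z$ are $2u_1/n$, $2u_1/n$ and $3u_1/n$. So condition 2 holds with $g=1/(32n)$. Take $n=\lfloor(33\epsilon)^{-1/K}\rfloor$. Then $g/N\ge1/(32n^K)>\epsilon$ and $N\ge c\,\epsilon^{-(K-1)/K}$.

(b) Let $o$ be the center of $\mathcal P$, and let $h>0$ be small. The Euclidean unit sphere of the hyperplane $\sum_a\theta_a=0$ contains $N=\lfloor ch^{-(K-2)/2}\rfloor$ points $\theta_i$ at mutual distances at least $2\sqrt h$. Thus $\langle\theta_i,\theta_j\rangle\le1-2h$ for $i\neq j$. Set

$$p_i^0=o+\frac{(1-2h)\theta_i}{K},\qquad p_i^1=o+\frac{\theta_i}{K},\qquad \varphi_i(p)=\max\Big\{\langle\theta_i,p\rangle,\frac{1-h}{K}\Big\}\quad(p\in\mathcal P).$$

The constant output is optimal on every other pair, and $g=h/(2K)$. Take $h=C\epsilon^{2/K}$.

(c) Pohoata [13, Theorem 1.1] proves the following. For each $\delta>0$ and all large $N$, there are points $x_1,\dots,x_N\in[0,1]^2$ and lines $\ell_i\ni x_i$ with $\operatorname{dist}(x_i,\ell_j)\ge N^{-2/3-\delta}$ for $i\ne j$.

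Place a similar copy of the square in the interior of the triangle $\mathcal P$. The distances are now at least $h=cN^{-2/3-\delta}$. Let $\theta_i$ be a unit normal to $\ell_i$ within the plane of $\mathcal P$. Use the pair $x_i\pm h\theta_i/2$ and the function $\varphi_i(p)=\max\{\langle\theta_i,p\rangle,\langle\theta_i,x_i\rangle\}$ on $\mathcal P$. Every other pair lies on one side of $\ell_i$, and $g=h/4$. Lemma 3 therefore applies for $\epsilon<cN^{-5/3-\delta}$. ∎

**Remark 1.** For square tables with $K\ge3$, part (a) also gives $U_{K,K}\ge U_{K-1,K}\ge cB\epsilon^{-(1-1/(K-1))}$.

## 5. A Nearly Matching Upper Bound

Adding features moves the posterior, and these moves form a martingale. We divide each move into two parts. The small part is dominated by the information in the other selected features (Section 5.1). The large part is rare, and is usually dominated by earlier large parts at nearby posteriors (Section 5.2). Section 5.3 combines the two comparisons.

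Fix a resolution $w\in(0,1/4]$, and put $\Lambda=\log(1/w)$ and $\eta=w^K$. The dual of a norm $\mathcal N$ is written $\mathcal N^*$. Random vectors in this section take finitely many values.

### 5.1 Small Moves

**Lemma 4.** *Let $P$ be a random point of $\mathcal P$ with mean $p$, and let $\mathcal N(\theta)=\mathbb E|\langle\theta,P\rangle|+\eta\|\theta\|_\infty$. If a random vector $\xi$ satisfies $\mathbb E\xi=0$ and $\mathcal N^*(\xi)\le1/2$, then*

$$\mathbb E\varphi(p+\xi)\le\mathbb E\varphi(P)+\eta\qquad(\varphi\in\Phi).$$

*Proof.* The norm $\mathcal N$ is the support function of $\{\mathbb E[g(P)P]+e:\ |g|\le1,\ \|e\|_1\le\eta\}$, so this set is the unit ball of $\mathcal N^*$. Hence each value of $\xi$ can be written as $\mathbb E_P[g_\xi(P)P]+e_\xi$ with $|g_\xi|\le1/2$ and $\|e_\xi\|_1\le\eta/2$.

Subtract from $g_\xi$ and $e_\xi$ their averages over $\xi$. The representation survives because $\mathbb E\xi=0$. Now $\mathbb E_\xi g_\xi\equiv0$, $|g_\xi|\le1$ and $\|e_\xi\|_1\le\eta$. Since $\varphi\in\Phi$ and $1+g_\xi\ge0$,

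$$\varphi(p+\xi)\le\mathbb E_P[(1+g_\xi(P))\varphi(P)]+\eta .$$

Average over $\xi$. ∎

A martingale seldom makes a move that is large in the norm defined by its own future.

**Lemma 5.** *Let $p_0,\dots,p_n$ be a martingale in $\mathcal P$ for a filtration $(\mathcal F_k)$. Put*

$$\mathcal N_k(\theta)=\mathbb E\big[|\langle\theta,p_n\rangle|\ \big|\ \mathcal F_k\big]+\eta\|\theta\|_\infty,\qquad t_k=\mathcal N_{k-1}^*(p_k-p_{k-1}).$$

*Then $\sum_{k=1}^n\mathbb E\big[t_k\mathbf 1\{t_k>2^{-K-2}\}\big]\le C\Lambda$.*

The proof is in Appendix A.

A *spread of mass $\mu\in[0,1]$* is a functional $\sigma(\varphi)=\mu\,\mathbb E[\varphi(P')-\varphi(P)]$, where $P,P'$ are random points of $\mathcal P$ with $\mathbb E[P'\mid P]=P$. Spreads are nonnegative on $\Phi$.

Fix a feature set $S_0$ and a distribution $\nu$ on feature sets. Draw $T_1,\dots,T_{2M}$ independently from $\nu$, and put $S_I=S_0\cup\bigcup_{i\in I}T_i$ for $I\subseteq[2M]$. We use the convention $[0]=\emptyset$.

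**Proposition 1.** *For each realized list $T_1,\dots,T_{2M}$ and all $1\le k\le M<n\le2M$, there is a spread $\sigma_{k,n}$ of mass $\mu_{k,n}$ such that every $\varphi\in\Phi$ satisfies*

$$\sigma_{k,n}(\varphi)\le V_\varphi(S_{[k]})-V_\varphi(S_{[k-1]}),\tag{1}$$

$$V_\varphi(S_{[k]})\le V_\varphi(S_{[n]\setminus\{k\}})+\eta+\sigma_{k,n}(\varphi).\tag{2}$$

*The average of $\mu_{k,n}$ over the list and over uniform $k$ and $n$ is at most $C\Lambda/M$.*

*Proof.* Let $\mathcal F_k$ be generated by the features in $S_{[k]}$, let $p_k$ be the corresponding posterior, and put $\xi=p_k-p_{k-1}$. For $I\supseteq[k-1]$, define the $\mathcal F_{k-1}$-measurable norm

$$\mathcal N_I(\theta)=\mathbb E\big[|\langle\theta,p_{S_I}\rangle|\ \big|\ \mathcal F_{k-1}\big]+\eta\|\theta\|_\infty .$$

It is nondecreasing in $I$ by Jensen's inequality. Put

$$t=2\mathcal N^*_{[n]\setminus\{k\}}(\xi),\qquad r=\min\big\{1,\ \mathbb E[t\mathbf 1\{t>1\}\mid\mathcal F_{k-1}]\big\}.$$

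*Construction.* We hide the new information on an event $E$. If $t>1$, then $E$ occurs. Otherwise $E$ occurs with probability $r$, using fresh randomness. Thus $r\le\Pr(E\mid\mathcal F_{k-1})\le2r$.

An observer sees $\mathcal F_{k-1}$ and whether $E$ occurs, and also sees $\mathcal F_k$ if it does not. Let $\bar p$ be this observer's conditional expectation of $p_k$. Then $p_{k-1},\bar p,p_k$ is a martingale, and $\bar p=p_k$ outside $E$. Hence

$$\sigma_{k,n}(\varphi)=\mathbb E\varphi(p_k)-\mathbb E\varphi(\bar p)$$

is a spread of mass $\Pr(E)\le2\mathbb Er$, and (1) holds.

Outside $E$ we have $\bar p-p_{k-1}=\xi$ and $t\le1$. On $E$, since $\mathbb E[\xi\mid\mathcal F_{k-1}]=0$,

$$\bar p-p_{k-1}=\frac{(1-r)\,\mathbb E[\xi\mathbf 1\{t>1\}\mid\mathcal F_{k-1}]}{\Pr(E\mid\mathcal F_{k-1})}.$$

The numerator vanishes if $r=1$, and has dual norm at most $r/2$ if $r<1$. In all cases $\mathcal N^*_{[n]\setminus\{k\}}(\bar p-p_{k-1})\le1/2$. Lemma 4, applied conditionally on $\mathcal F_{k-1}$ with $P=p_{S_{[n]\setminus\{k\}}}$, gives (2).

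*Mass.* We first show that omitting $T_k$ rarely changes the norm by much. Expectations now include the random list. Let $v_I=-\log\operatorname{vol}\{\mathcal N_I\le1\}$. This quantity is nondecreasing in $I$ and lies in a fixed interval of length $K\log(2/\eta)$. Exchangeability gives $\mathbb Ev_{[n]\setminus\{k\}}=\mathbb Ev_{[n-1]}$. For each $k$, telescoping yields

$$\sum_{n=M+1}^{2M}\mathbb E\big[v_{[n]}-v_{[n]\setminus\{k\}}\big]\le C\Lambda .$$

For uniform $n$, the event $v_{[n]}-v_{[n]\setminus\{k\}}>\log2$ therefore has probability at most $C\Lambda/M$. On this event we use $r\le1$.

Outside this event, the unit balls $D\subseteq D'$ of $\mathcal N_{[n]}$ and $\mathcal N_{[n]\setminus\{k\}}$ satisfy $\operatorname{vol}D'\le2\operatorname{vol}D$. If $\theta\in D'$, then $D'$ contains $(s\theta+D)/2$ for all $|s|\le1$. At least $\mathcal N_{[n]}(\theta)$ of these translates have disjoint interiors. Comparing volumes gives $D'\subseteq2^{K+1}D$.

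It follows that $t\le2^{K+2}t_k$, with $t_k$ as in Lemma 5 for $p_0,\dots,p_n$. Thus

$$r\le2^{K+2}\,\mathbb E\big[t_k\mathbf 1\{t_k>2^{-K-2}\}\mid\mathcal F_{k-1}\big].$$

Averaging over $k$ and applying Lemma 5 completes the proof. ∎

### 5.2 Large Moves

**Proposition 2.** *Let $\sigma_1,\dots,\sigma_M$ be any spreads, of masses $\mu_1,\dots,\mu_M$. For all but $Cw^{1-K}\Lambda^2$ indices $k$, every $\varphi\in\Phi$ satisfies*

$$\sigma_k(\varphi)\le C\Big(\sum_{j<k}\sigma_j(\varphi)+w\Lambda\mu_k+\eta\Big).\tag{3}$$

The proof is in Appendix B. The factor $w^{1-K}$ counts cells of diameter $w$ in $\mathcal P$. The discretization error in (3) involves only the mass of the current spread. By Proposition 1 that mass is about $1/M$. Up to logarithms, $M\approx w^{1-K}$ sets therefore give error $w/M\approx w^K$, which is the tradeoff in Theorem 1(a).

**Corollary 1.** *There is a constant $C_0\geq1$, depending only on $K$, with the following property. Let $S_0$ be any feature set, and let $\nu$ be any distribution on sets of at most $B$ features. Then some $S\supseteq S_0$ with $|S\setminus S_0|\le CBw^{1-K}\Lambda^2$ satisfies*

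$$V_\varphi(T)-V_\varphi(S)\le C_0\big(V_\varphi(S)-V_\varphi(S_0)+\eta\big)\quad\text{for all }\varphi\in\Phi\tag{4}$$

*with probability at least $1/2$ over $T\sim\nu$.*

*Proof.* Take $M=\lceil Cw^{1-K}\Lambda^2\rceil$, with $C$ so large that Proposition 2 excludes at most $M/4$ indices. Draw the list, $k$ and $n$ as in Proposition 1.

By Markov's inequality, $\mu_{k,n}\le C\Lambda/M$ with probability at least $3/4$. In that case $w\Lambda\mu_{k,n}\le C\eta$. Also with probability at least $3/4$, inequality (3) holds at $k$ for the sequence $\sigma_{1,n},\dots,\sigma_{M,n}$.

Suppose both events occur, and put $S=S_{[2M]\setminus\{k\}}$. By (1),

$$\sum_{j<k}\sigma_{j,n}(\varphi)\le V_\varphi(S_{[k-1]})-V_\varphi(S_0)\le V_\varphi(S)-V_\varphi(S_0).$$

Since $V_\varphi(T_k)\le V_\varphi(S_{[k]})$, inequalities (2) and (3) give (4) for $T=T_k$. This happens with probability at least $1/2$. Finally, $T_k$ has law $\nu$ and is independent of $S$, so some realization of $S$ has the required property. ∎

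### 5.3 The Selection Procedure

We pass from half of the competing sets to all of them by iterative reweighting, as in Clarkson's method [5].

> **Algorithm 1.**
> 1. Input: a family $\mathcal T$ of sets of at most $B$ features, a resolution $w$, and a number of rounds $R$.
> 2. Set $S=\emptyset$ and $s(T)=0$ for all $T\in\mathcal T$.
> 3. Repeat $R$ times:
>    - Let $S_0=S$ and $\nu(T)\propto2^{-s(T)}$.
>    - Choose $S\supseteq S_0$ by Corollary 1.
>    - Increase $s(T)$ by one for each $T$ that satisfies (4).
> 4. Output $S$.

**Theorem 2.** *For all $K,A\ge2$, $B\ge1$ and $0<\epsilon\le1/2$,*

$$U_{K,A}(B,\epsilon)\le CAB\,\epsilon^{-(1-1/K)}\log^3(1/\epsilon).$$

*Proof.* Take at most $(5/\epsilon)^{KA}$ payoff matrices that approximate every payoff matrix entrywise within $\epsilon/4$. Let $\mathcal T$ contain one optimal set of at most $B$ features for each of them. Run Algorithm 1 with $w=\min\{1/4,(\epsilon/(4C_0))^{1/K}\}$, so that $C_0\eta\le\epsilon/4$.

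Each round multiplies $\sum_T2^{-s(T)}$ by at most $3/4$. At the end, every $T\in\mathcal T$ therefore has

$$s(T)\ge R\log_2(4/3)-\log_2|\mathcal T| .$$

Put $\alpha=C_0/(C_0+1)$. Inequality (4) rearranges to

$$V_\varphi(T)-V_\varphi(S)-C_0\eta\ \le\ \alpha\big(V_\varphi(T)-V_\varphi(S_0)-C_0\eta\big).$$

The difference $V_\varphi(T)-V_\varphi(S)$ is initially at most $2$ and never increases. Its final value is thus at most $C_0\eta+2\alpha^{s(T)}$. With $R=\lceil CA\log(1/\epsilon)\rceil$, this is at most $\epsilon/2$ for all $T\in\mathcal T$ and $\varphi\in\Phi$.

Replacing a payoff matrix by its approximation changes the value of every feature set by at most $\epsilon/4$. So $S$ is $(B,\epsilon)$-universal by Lemma 1. Its size is at most $CRBw^{1-K}\Lambda^2$, which is the stated bound. ∎

**Remark 2.** Fix $K$ and $A\ge K+1$, and give the generalist $rB$ features with $r$ large. Theorems 1 and 2 show that the specialist's worst-case advantage is $r^{-K/(K-1)}$, up to logarithmic factors in $r$.

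## 6. Relations to Existing Results

### 6.1 Connection to Measure-Specific Selection

The method of [12] combines several groups of features. To apply our bounds, read $B$ as the number of features that a method finally uses. Theorem 2 then holds against that method, whatever its regularizer or solver. In Theorem 1 the specialist outputs a sum of $B$ features, so the advantage is attained by a sparse linear score. We do not claim that the convex program of [12] finds this score.

Cover and Van Campenhout [6] showed that, for a single measure, the ranking of feature subsets is constrained only by inclusion. Theorem 2 needs no assumption that rules out such behavior, such as submodularity or conditional independence.

### 6.2 Connection to Polytope Approximation

Tables have fixed row sums, so the convex hull of $\bigcup_{|T|\le B}\mathcal Q(T)$ has dimension at most $d=K(A-1)$. It can be approximated within $\epsilon$ using $O(\epsilon^{-(d-1)/2})$ of its points [4]. Each point is a mixture of at most $d+1$ tables. This gives the first bound quoted in Section 1.

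That argument only randomizes among existing classifiers. Theorem 2 also uses the information obtained by reading their features together. For three classes, the exponents of $1/\epsilon$ compare as follows.

| Outputs | Polytope bound | Entropy bound | Theorem 2 | Theorem 1 (lower) |
|---|---|---|---|---|
| $A=2$ | $1$ | $2$ | $2/3$ | $3/5$ |
| $A=3$ | $5/2$ | $2$ | $2/3$ | $3/5$ |
| $A=4$ | $4$ | $2$ | $2/3$ | $2/3$ |

### 6.3 Connection to Mutual Information

The entropy bound becomes sharp when the number of classes is large, for example when $K\ge\epsilon^{-3}$. The dependence on $K$ in Theorem 2 therefore cannot be reduced to a logarithm.

**Proposition 3.** *If $K\geq2$ is a power of two, $A\ge2$ and $0<\epsilon\le1/2$, then*

$$\frac{B\log(1+(K-1)\epsilon^2)}{4\epsilon^2}\le U_{K,A}(B,\epsilon)\le\frac{2B\log K}{\epsilon^2}.$$

*Proof.* The upper bound is the standard argument. While some $|T|\le B$ has $I(Y;X_T\mid X_S)>\epsilon^2/2$, add it to $S$. There are at most $2\epsilon^{-2}\log K$ additions. Afterwards, Pinsker's inequality gives $\mathbb E\|p_{S\cup T}-p_S\|_1\le\epsilon$ for all $|T|\le B$, and Lemma 1 applies.

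For the lower bound, let $Y$ be uniform on $\mathbb F_2^{\log_2K}$. For each nontrivial character $\chi$, let $Z_\chi$ be $\chi(Y)$ times an independent sign of mean $2\epsilon$. Let $V_\chi$ be the best value of the payoff $a\chi(y)$, with outputs $a=\pm1$. The feature $Z_\chi$ earns $2\epsilon$.

For a set $W$ of these features, put $f_z(y)=\prod_{\chi\in W}(1+2\epsilon z_\chi\chi(y))$. Then $V_\chi(W)=\mathbb E_z|\widehat{f_z}(\chi)|$, where $z$ is uniform on $\{\pm1\}^W$. Jensen's inequality and Parseval's identity give

$$1+\sum_{\chi\ne1}V_\chi(W)^2\le\mathbb E_z\mathbb E_yf_z(y)^2=(1+4\epsilon^2)^{|W|}.$$

If $|W|<\log(1+(K-1)\epsilon^2)/(4\epsilon^2)$, then $V_\chi(W)<\epsilon$ for some $\chi$. Encode the signs as $0,1$ and apply Lemma 2 with $\delta$ small enough. ∎

### 6.4 Connection to Comparison of Experiments

Lemma 1 is a form of the randomization criterion of Blackwell and Le Cam [3, 11]. Van Rooyen and Williamson [17] use this criterion to characterize representations that serve all tasks. Omnipredictors [8] serve many losses through a single learned predictor. Both approaches construct new functions of the input, whereas we count the original features that must be kept.

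## 7. Retrieval Measures on Imbalanced Data

The binary measures of [12] are not uniformly Lipschitz when positive examples are rare, so they need a separate analysis. Let $\pi$ be the probability of a positive label, $\kappa$ that of a positive prediction, and $r$ that of a true positive. Then

$$\text{Accuracy}=1-\pi-\kappa+2r,\qquad \text{Prec}=\frac r\kappa,\qquad \text{Rec}=\frac r\pi,\qquad F_\beta=\frac{(1+\beta^2)r}{\kappa+\beta^2\pi}.$$

The measures Prec@$\kappa$ and Rec@$\kappa$ prescribe the value of $\kappa$. The break-even point (PRBEP) prescribes $\kappa=\pi$. Let $\mathcal M_\tau$ consist of accuracy, PRBEP, all $F_\beta$ with $\beta\ge\tau$, and all Prec@$\kappa$ and Rec@$\kappa$ with $\tau\le\kappa\le1$.

**Theorem 3.** *Let $0<\tau\le1/4$ and $0<\epsilon\le1/100$. Put $L=\log(1/\tau)$ and $N_*=\min\{\sqrt{L/\epsilon},1/\epsilon\}$. Every binary distribution with $\pi\ge\tau$ has a subset of $O(BN_*)$ features that is within $\epsilon$ of the best $B$ features on every measure in $\mathcal M_\tau$. Some distribution with $\pi=2\tau$ requires $\Omega(BN_*)$ features for the measures Rec@$\kappa$ alone.*

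*Proof.* Let $r_S(\kappa)$ be the largest true-positive probability attainable on $S$ at a given $\kappa$. This function is concave, piecewise linear, nondecreasing and 1-Lipschitz.

*Lower bound.* Put $N=\lfloor N_*/5\rfloor\ge2$, $q=e^{L/N}$ and $\kappa_i=\tau q^i$. Draw a level $I\in\{0,\dots,N\}$ with $\Pr(I\le i)=\kappa_i$. Make level $0$ entirely positive, and give each other level positive mass $\tau/N$. This is possible because $\kappa_i-\kappa_{i-1}\ge\tau L/N\ge\tau/N$. Then $\pi=2\tau$, and the posterior decreases with the level.

For $1\le i<N$, let $Z_i=\mathbf 1\{I\le i\}$. Without $Z_i$, levels $i$ and $i+1$ cannot be distinguished. At cutoff $\kappa_i$, a rule can then do no better than to accept all earlier levels and a fraction $1/(1+q)$ of these two. Compared with outputting $Z_i$, it loses recall at least

$$\frac1{2N}\cdot\frac{q-1}{q+1}=\frac1{2N}\tanh\frac L{2N}\ \ge\ \min\Big\{\frac L{8N^2},\frac1{4N}\Big\}>\epsilon .$$

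By Lemma 2 with small $\delta$, and the Lipschitz property of $r_S$, all $B(N-1)$ features are needed.

*Upper bound.* We use classical chord approximation (see [16]). Let $\bar r$ be the least concave majorant of the functions $r_T$ with $|T|\le B$. It is nondecreasing and at most $\min\{\kappa,\pi\}$. Extend it by the constant $\pi$ for $\kappa>1$.

Each point of its graph over $[0,1]$ is attained by mixing two classifiers, and so needs at most $2B$ features. If $S$ contains these features for a list of nodes, then $r_S$ lies above the chords through the nodes. We show that $O(N_*)$ nodes make the chord error at most

$$\epsilon\min\{\pi,\max\{\kappa,\tau^3\}\}.\tag{5}$$

Suppose that the slope of a concave function falls by $d$ over an interval of length $\ell$. Divide both the interval and the range of slopes into $J$ equal parts. The resulting $O(J)$ nodes give error at most $\ell d/J^2$. Hence $O(1+\sqrt{\ell d/\epsilon})$ nodes give error $\epsilon$.

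Now let $f:(0,\infty)\to[0,1]$ be concave and nondecreasing, and let $\log(b/a)=O(L)$. On a dyadic piece $[x,2x]$ we have $\ell d\le2(f(x)-f(x/2))$. These bounds sum to at most $2$. By Cauchy–Schwarz, $O(L+\sqrt{L/\epsilon})$ nodes suffice on $[a,b]$. Alternatively, $O(1/\epsilon)$ nodes at equally spaced values of $f$ suffice. The smaller of these counts is $O(N_*)$.

Apply this to $\bar r/\pi$ on $[\pi,1]$, and to $f(u)=u\bar r(1/u)$ on $[1/\pi,\tau^{-3}]$. The latter function is concave and nondecreasing, and the substitution $\kappa=1/u$ takes its chords to chords of $\bar r$. On $[0,\tau^3]$ we have $\ell d\le\tau^3$, so $O(\epsilon^{-1/2})$ nodes give error $\epsilon\tau^3$. This proves (5).

An error of size (5) costs at most $2\epsilon$ in accuracy, and at most $\epsilon$ in precision, recall and PRBEP. For $F_\beta$, it costs at most $\epsilon$ when $\kappa\ge\tau^3$. When $\kappa<\tau^3$, it costs at most $\epsilon(1+\beta^{-2})\tau^3/\pi\le2\epsilon$. Replace $\epsilon$ by $\epsilon/2$. ∎

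## 8. Conclusion

We have bounded the benefit of knowing the performance measure before selecting features. For a fixed number $K$ of classes with a reject option, matching every specialist within $\epsilon$ multiplies the budget by $\epsilon^{-(1-1/K)}$ in the worst case, up to logarithms. For the binary measures in $\mathcal M_\tau$, the factor is determined up to constants.

The logarithmic gap remains open, as does the exact exponent for $K\ge3$ and $A\le K$. Our upper bounds use the true distribution and unrestricted classifiers. They provide neither an efficient selection algorithm nor a guarantee for a generalist restricted to linear classifiers.

## Appendix A. Proof of Lemma 5

Put $H_k(\theta)=2\mathcal N_k(\theta)+\langle\theta,p_k\rangle$. For each $\theta$ this is a martingale. Since $|\langle\theta,p_k\rangle|\le\mathcal N_k(\theta)$,

$$\eta\|\theta\|_\infty\le\mathcal N_k(\theta)\le H_k(\theta)\le3\mathcal N_k(\theta)\le6\|\theta\|_\infty .$$

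The potential $\Pi_k=\log\int_{\mathbb R^K}e^{-H_k(\theta)}d\theta$ therefore stays in a fixed interval of length $K\log(6/\eta)\le C\Lambda$.

Fix $k$, and let $\gamma$ be the probability measure with density proportional to $e^{-H_{k-1}}$. Define

$$h=\int(H_k-H_{k-1})\,d\gamma,\qquad W=H_k-H_{k-1}-h,\qquad f(s)=\log\int e^{-sW}d\gamma\quad(0\le s\le1).$$

Then $\Pi_k-\Pi_{k-1}=f(1)-h$ and $\mathbb E[h\mid\mathcal F_{k-1}]=0$. The function $f$ is convex, vanishes at zero, and is nonnegative by Jensen's inequality. Put $b=2^{-K-2}$. It suffices to prove $f(1)\ge ct_k$ whenever $t_k>b$, since the lemma then follows by taking expectations and summing over $k$.

Let $\xi=p_k-p_{k-1}$, $D=\{\mathcal N_{k-1}\le1\}$ and $s=b/t_k<1$. Choose $\theta_0\in D$ with $\langle\theta_0,\xi\rangle=t_k$. The set

$$D_+=\theta_0+\{\theta\in D:\langle\theta,\xi\rangle\ge0\}$$

lies in $2D$, has half the volume of $D$, and is disjoint from $-D_+$. For $\theta\in D_+$,

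$$sW(\theta)-sW(-\theta)=2s\langle\theta,\xi\rangle\ge2b .$$

Hence $|sW|\ge b$ on a subset of $2D$ of volume at least $\frac12\operatorname{vol}D$.

On $2D$ we have $H_{k-1}\le6$. Also $\int e^{-H_{k-1}}\le\int e^{-\mathcal N_{k-1}}=K!\operatorname{vol}D$. Therefore $\gamma\{|sW|\ge b\}\ge e^{-6}/(2K!)$.

The function $e^{-x}-1+x$ is nonnegative, and is bounded away from zero for $|x|\ge b$. Since $\int W\,d\gamma=0$,

$$e^{f(s)}-1=\int(e^{-sW}-1+sW)\,d\gamma\ge c .$$

Convexity now gives $f(1)\ge f(s)/s\ge ct_k$. ∎

## Appendix B. Proof of Proposition 2

Write $\Delta_v\varphi(x)=\varphi(x+v)+\varphi(x-v)-2\varphi(x)$. For $\varphi\in\Phi$, this is even and convex in $v$, is 4-Lipschitz in $x$, and lies in $[0,2\|v\|_1]$.

**Step 1: spreads as second differences.** We claim that each spread $\sigma$ of mass $\mu$ has an associated measure $\rho$ on pairs $(x,v)$, with $x\in\mathcal P$ and $\|v\|_1\le1/2$, such that

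$$\frac{s^2}{20}\,\sigma(\varphi)\le\int\Delta_{sv}\varphi(x)\,d\rho\le3s^2\sigma(\varphi)\qquad(\varphi\in\Phi,\ 0<s\le1),\tag{6}$$

$$\int\min\{w,\|v\|_1\}\,d\rho\le4Kw\Lambda\mu.\tag{7}$$

A finitely supported distribution on $\mathcal P$ is a mixture of distributions with the same mean and at most $K$ atoms. Each of these is reached from its mean by at most $K-1$ two-point splits, separating one atom at a time. So $\sigma$ is a sum of two-point spreads of total mass at most $K\mu$. By linearity it suffices to treat one such spread of mass one, and to obtain $4w\Lambda$ in (7).

Let its endpoints be $a,b\in\mathcal P$ and its mean be $a+u_0(b-a)$. Put $f(u)=\varphi(a+u(b-a))$, and let $f''$ be its second-derivative measure. Then

$$\sigma(\varphi)=\int_{(0,1)}\Gamma(u)\,f''(du),\qquad \Gamma(u)=\min\{(1-u_0)u,\ u_0(1-u)\}.$$

Put $\delta(u)=\min\{u,1-u\}$, so that $\Gamma\le\delta$. Define $\rho$ as the image of $\Gamma(u)\delta(u)^{-2}du$ under

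$$u\mapsto(x,v)=\big(a+u(b-a),\ \tfrac12\delta(u)(b-a)\big).$$

Since $\|v\|_1\le\delta(u)$, the left side of (7) is at most $\int_0^1\min\{w/\delta(u),1\}\,du\le4w\Lambda$.

For (6), put $t=s/2$. By Tonelli's theorem, the middle term equals $\int J(u')\,f''(du')$, where

$$J(u')=\int_0^1\big(t\delta(u)-|u-u'|\big)_+\frac{\Gamma(u)}{\delta(u)^2}\,du .$$

If $g$ is nonnegative and concave on $[0,1]$, and $|u-u'|\le\lambda\delta(u)$ with $\lambda\le1$, then $|g(u')-g(u)|\le\lambda g(u)$. We apply this to $\Gamma$ and to $\delta$.

Where the integrand is nonzero, we have $\Gamma(u)\le2\Gamma(u')$ and $\frac23\delta(u')\le\delta(u)\le2\delta(u')$. The integrand is thus at most $3t\Gamma(u')/\delta(u')$, on an interval of length at most $4t\delta(u')$. Hence $J\le12t^2\Gamma$.

On the interval $|u-u'|\le t\delta(u')/4$, we have $\Gamma(u)\ge\frac78\Gamma(u')$ and $\frac78\delta(u')\le\delta(u)\le\frac98\delta(u')$. Hence

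$$J\ge\tfrac12\cdot\tfrac58\cdot\tfrac78\cdot\tfrac{64}{81}\,t^2\Gamma\ge t^2\Gamma/5 .$$

This proves (6). Let $\rho_j$ be the measure associated with $\sigma_j$.

**Step 2: exceptional indices.** Partition $\mathcal P$ into at most $Cw^{1-K}$ cells of $\ell_1$ diameter at most $w$. Fix a cell $\Omega$, and define

$$m_j(\theta)=\rho_j\{x\in\Omega,\ |\langle\theta,v\rangle|>1\}.$$

If $\|\theta\|_\infty\le1/w$, the condition forces $\|v\|_1>w$, so $m_j(\theta)\le4K\Lambda$ by (7). Call $k$ *exceptional for $\Omega$* if some witness $\theta$ with $\|\theta\|_\infty\le1/w$ satisfies

$$m_k\Big(\frac{\theta}{2K}\Big)>2K\Big(\eta^2+\max_{j<k}m_j(\theta)\Big),\tag{8}$$

where an empty maximum is zero. This definition does not involve $\varphi$.

Choose one witness for each exceptional index, and round the bracket on the right of (8) up to an integer power of two, denoted $z$. There are at most $C\Lambda$ possible values of $z$. We have $m_k(\theta/(2K))>Kz$, and $m_j(\theta)\le z$ for all $j<k$.

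We count the indices with a given $z$ by the determinant-doubling argument used for barycentric spanners [1]. Process them in decreasing order, maintaining a basis $b_1,\dots,b_K$ that starts as the coordinate basis. At index $k$, each $b_i$ will be a coordinate vector or the witness of a later index. In the first case $m_k(b_i)=0$, because $\|v\|_1\le1/2$. In the second case $m_k(b_i)\le z$.

Expand the witness of $k$ in this basis. Suppose all coefficients had absolute value at most two. Then $|\langle\theta,v\rangle|>2K$ would force $|\langle b_i,v\rangle|>1$ for some $i$. This would give $m_k(\theta/(2K))\le Kz$, a contradiction. So some coefficient exceeds two in absolute value. Replace the corresponding basis vector by $\theta$, which more than doubles the absolute determinant.

The determinant starts at one and never exceeds $K!\,w^{-K}$ in absolute value. Each $z$ therefore accounts for at most $C\Lambda$ indices. In total, at most $Cw^{1-K}\Lambda^2$ indices are exceptional for some cell.

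**Step 3: the remaining indices.** Let $k$ be exceptional for no cell, and let $\varphi\in\Phi$. In a cell $\Omega$, fix a point $x_0$ and put $\psi(v)=(\Delta_v\varphi(x_0)-4w)_+$. This function is even and convex. For $x\in\Omega$,

$$\psi(v)\le\Delta_v\varphi(x)\le\psi(v)+8\min\{w,\|v\|_1\}.\tag{9}$$

For $\lambda\ge0$, the set $D=\{v:\psi(v)\le\lambda,\ \|v\|_1\le1\}$ is a symmetric convex body containing the $\ell_1$ ball of radius $w$. Let $\|\cdot\|_D$ be the norm with unit ball $D$. An Auerbach basis for this norm gives vectors $\theta_1,\dots,\theta_K$ such that

$$\max_i|\langle\theta_i,v\rangle|\le\|v\|_D\le K\max_i|\langle\theta_i,v\rangle| .$$

In particular, $\|\theta_i\|_\infty\le1/w$.

Take $s=1/(2K^2)$. If $\psi(sv)>\lambda$, then $|\langle\theta_i,v\rangle|>2K$ for some $i$. If $|\langle\theta_i,v\rangle|>1$ and $\|v\|_1\le1/2$, then $\psi(v)>\lambda$. Since (8) fails for every $\theta_i$,

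$$\rho_k\{x\in\Omega,\ \psi(sv)>\lambda\}\le2K^2\Big(\eta^2+\sum_{j<k}\rho_j\{x\in\Omega,\ \psi(v)>\lambda\}\Big).$$

We have $\psi\le1$ when $\|v\|_1\le1/2$. Integrate over $\lambda\in[0,1]$, sum over the cells, and use (9) and (7). This yields

$$\int\Delta_{sv}\varphi\,d\rho_k\le Cw^{1-K}\eta^2+2K^2\sum_{j<k}\int\Delta_v\varphi\,d\rho_j+32Kw\Lambda\mu_k .$$

Finally, $w^{1-K}\eta^2\le\eta$, and applying (6) to both sides gives (3). ∎
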